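\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\PP}{\mathfrak{P}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\AVaR}{\operatorname{AV@R}}
\newcommand{\EVaR}{\operatorname{EV@R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\begin{IEEEproof}[#1]}{\end{IEEEproof}}
\allowdisplaybreaks

\begin{document}

\title{A square-root law for the price of affine feedback in risk-averse linear-quadratic control}
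\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a nested coherent risk measure, the optimal controller of a linear-quadratic problem is in general nonlinear. We determine, up to logarithmic factors, how much this nonlinearity can be worth in a system with $n$ states. For symmetric additive disturbances and any law-invariant coherent risk measure, some affine state feedback with memory costs at most $O(\sqrt n\log^2 n)$ times the optimum. The bound is uniform in the horizon, the system and weight matrices, the disturbance law and the risk measure. Conversely, there are systems of uncoupled, fully actuated oscillators on which every affine feedback costs $\Omega(\sqrt n/\log^3 n)$ times the optimum. These examples have a specially constructed bounded disturbance and a horizon of at most $e^{\sqrt n}$. They work for the entropic value-at-risk at any fixed level in $(0,1)$, and for the average value-at-risk at levels sufficiently close to one. The upper bound rests on a new inequality that compares processes with orthogonal increments to martingales when both are observed through an $n$-dimensional state.
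\end{abstract}

\section{Introduction}

\textbf{Motivation and problem statement.}
Classical linear-quadratic (LQ) control has quadratic value functions and linear optimal controllers. Both properties are generally lost when the expectation is replaced by a nested coherent risk measure. Sopasakis and Vlahakis \cite{SV26} asked how much of the classical structure remains, and gave an answer for the value functions. Each one is the Riccati quadratic plus a convex, even, Lipschitz residual. Up to a bounded error, the residual is a sum of seminorms obtained from $m\mapsto\rho(m^\intercal w)$, where $\rho$ is the risk measure and $w$ the disturbance. The resulting nonlinear controllers outperform the linear-quadratic regulator (LQR) in their experiments.

This paper addresses the corresponding question for controllers. A designer who wants a linear controller need not use LQR. The gains can be tuned to the risk measure, and the controller can have memory. How far from optimal is the best such controller? We call the ratio of its cost to the optimal cost the \emph{price of affine feedback}.

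We show that the largest possible price in a system with $n$ states is $n^{1/2+o(1)}$, and that the reason lies in the interaction of time scales. A nested risk measure acts as an adversary who perturbs the disturbance law at each stage. Against an affine controller it suffices for the disturbance to be \emph{linearly} unpredictable, and such a disturbance can stay coordinated across many time scales. Against a nonlinear controller it must be unpredictable in the ordinary sense, and this breaks the coordination. Our examples coordinate $L$ time scales with about $L$ states for each scale, and gain a factor of about $L$. The upper bound shows that no system can use its states substantially better.

\textbf{Related Work.}
Nested risk measures and their dynamic programming theory are developed in \cite{Rus10,SDR21,Sha16}. We use the model of \cite{SV26}, whose suboptimality bounds are additive and depend on the system and the horizon. An upper bound for a non-nested CVaR-LQ problem is given in \cite{CL22}.

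Affine policies are exactly optimal in several distributionally robust LQ problems. In \cite{TIKK25} the disturbances at different stages are required to be orthogonal, and in \cite{NKLF26} a single Wasserstein ball constrains the whole disturbance sequence. Both assume Gaussian or elliptical nominal laws. Neither covers an adversary who reacts to the past under a separate constraint at each stage. For stagewise bounded disturbances, affine policies are optimal in dimension one \cite{BIP10}. A numerical method for estimating their suboptimality on a given instance is proposed in \cite{HGK11}.

Nonlinear controllers are known to help in $\ell_1$ control \cite{Sto95} and, by unbounded factors, in decentralized LQ control \cite{MS99}. The published result closest in form to ours is that of Bertsimas and Goyal \cite{BG12}. They show that the worst-case loss of affine policies in two-stage robust linear programs with nonnegative data grows essentially as the square root of the number of constraints. Our problem has no constraints and the state is fully observed, so the mechanism is different.

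Our proofs use several established ideas: martingale multipliers for nonanticipativity \cite{RW76}, the Gaussian comparison behind the little Grothendieck theorem \cite{Pis12}, Hankel operators of time-varying systems \cite{DV98}, the dyadic decomposition of Rademacher and Menshov \cite{KS89}, random dyadic grids \cite{NTV03}, and conditional resampling as in decoupling theory \cite{PG99}. Gaussian comparison alone gives a price of $O(n)$; see Remark~\ref{rem:gauss}. The lower bound uses the restricted isometry theorem of Rudelson and Vershynin \cite{RV08,FR13} as a list-decoding statement, following \cite{CGV13}.

\textbf{Contributions.}
(i) We prove that the price of affine feedback with memory is $O(\sqrt n\log^2n)$ for every instance of the model of \cite{SV26}.
(ii) We construct time-invariant instances with price $\Omega(\sqrt n/\log^3n)$, for the entropic value-at-risk at a fixed level and for the average value-at-risk at levels close to one.
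(iii) We prove a comparison inequality between orthogonal-increment processes and martingales, Theorem~\ref{thm:compare}, whose statement does not involve control.

\subsection{Notation}
The Euclidean norm and inner product are $|\cdot|$ and $\ip{\cdot}{\cdot}$. We identify $\mathbb C^q$ with $\R^{2q}$, so inner products are real. The Hilbert--Schmidt norm is $\|\cdot\|_F$, and $\|X\|_2=(\E|X|^2)^{1/2}$ for a random vector $X$. The letter $C$ denotes absolute constants that may change from line to line. All martingales are square integrable and start at zero.

\section{Problem statement}

\subsection{Risk measures}
We work under the standing assumption of \cite{SV26}.

\begin{assumption}\label{ass}
The risk measure $\rho$ is coherent, proper, law invariant and lower semicontinuous. The disturbances $w_k$ are independent copies of an absolutely continuous random vector $w\in\R^n$, which has the same law as $-w$ and satisfies $\rho(|w|^2)<\infty$.
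\end{assumption}

Let $\MM$ be the set of laws $\mu$ on $\R^n$ such that $\int f\,\dd\mu\le\rho(f(w))$ for every Borel $f$ of at most quadratic growth. For these $f$, the dual representation of $\rho$ \cite{SDR21} reads
\begin{equation}\label{eq:dual}
\rho(f(w))=\sup_{\mu\in\MM}\int f\,\dd\mu .
\end{equation}
The set $\MM$ is closed under mixtures and under the reflection $w\mapsto-w$. Its members have uniformly bounded second moments and are absolutely continuous with respect to the law $\mu_0$ of $w$.

For the average value-at-risk $\AVaR_\alpha$, the set $\MM$ contains all laws with $\dd\mu/\dd\mu_0\le1/(1-\alpha)$. The entropic value-at-risk \cite{AJ12} is
\begin{equation}\label{eq:evar}
\EVaR_\alpha(Z)=\inf_{t>0}t^{-1}\bigl(\log\E e^{tZ}+c_\alpha\bigr),\qquad c_\alpha=-\log(1-\alpha).
\end{equation}
In this case $\MM$ contains all laws whose Kullback--Leibler divergence from $\mu_0$ is at most $c_\alpha$.

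\subsection{Risk-averse optimal control}
Fix a horizon $N$ and an initial state $x_0\in\R^n$. The dynamics and the total cost are
\begin{equation}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad
Z=\sum_{k=0}^{N-1}\bigl(x_k^\intercal Qx_k+u_k^\intercal Ru_k\bigr)+x_N^\intercal P_fx_N,
\end{equation}
with $Q,P_f\succeq0$ and $R\succ0$. A policy $\pi$ specifies each $u_k$ as a Borel function, of at most linear growth, of $w_0,\dots,w_{k-1}$. These disturbances can be recovered from the observed states. A policy is \emph{affine} if all these functions are affine. Equivalently, $u_k$ is an affine function of $x_0,\dots,x_k$, with coefficients that may depend on $k$.

Let $\PP$ be the set of laws of $(w_0,\dots,w_{N-1})$ under which the conditional law of each $w_k$ given its predecessors belongs to $\MM$. Applying \eqref{eq:dual} at each stage gives the standard expression for the nested risk of a policy \cite{Rus10,Sha16},
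\begin{equation}\label{eq:J}
J(\pi)=\sup_{\prob\in\PP}\E_\prob Z .
\end{equation}
Since $\MM$ is closed under mixtures, an adversary who uses additional randomness to choose laws from $\MM$ still produces a member of $\PP$. In particular, $\PP$ is convex.

Define
\[
V^\star=\min_\pi J(\pi),\qquad V^{\rm aff}=\inf_{\pi\text{ affine}}J(\pi).
\]
By dynamic programming, $V^\star$ is the value $V_N^\star(x_0)$ of \cite{SV26}, and the Markov policy described there attains it.

We shall use the following minimax theorem \cite{Fan53}. Let $f(a,b)$ be convex and lower semicontinuous in $a$ on a compact convex set, and concave in $b$ on a convex set. Then $\min_a\sup_bf=\sup_b\min_af$.

\section{The price of affine feedback}

\begin{theorem}[Square-root law]\label{thm:main}
\emph{(i)} There is an absolute constant $C$ such that every instance with $n$ states that satisfies Assumption~\ref{ass} obeys
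\[
V^{\rm aff}\le C\sqrt n\,\log^2(n+1)\,V^\star .
\]
\emph{(ii)} Fix $\alpha\in(0,1)$ and let $\rho=\EVaR_\alpha$. For every sufficiently large even $n$ there is an instance with $n$ states that satisfies Assumption~\ref{ass} and has $V^{\rm aff}>0$ and
\[
V^{\rm aff}\ge\gamma\,\frac{\sqrt n}{\log^3n}\,V^\star ,
\]
where $\gamma>0$ depends only on $\alpha$. In this instance $A$ is block diagonal with scaled $2\times2$ rotations as blocks, $B=R=P_f=\Id$, $Q=0$, $x_0=0$, $|w|\le2$ and $N\le e^{\sqrt n}$. The same holds, with an absolute $\gamma$, for $\rho=\AVaR_\alpha$ whenever $0<1-\alpha\le e^{-\sqrt n}$.
\end{theorem}

Thus lengthening the horizon cannot raise the price beyond $n^{1/2+o(1)}$, and this rate already occurs in minimum-energy control of oscillators that interact only through the disturbance. We prove part (i) in this section and the next, and part (ii) in Section~\ref{sec:lower}.

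Stack the vectors $Q^{1/2}x_k$, $R^{1/2}u_k$ and $P_f^{1/2}x_N$ into one vector $z$. Then $Z=|z|^2$ and
\[
z=\bar z+\sum_{k<N}G_ku_k+\sum_{k<N}H_kw_k,
\]
where $\bar z$, $G_k$ and $H_k$ are deterministic. Let $\K$ be the sum of the ranges of the $G_k$, and put
\[
\K_k=\{y\in\K:G_j^\intercal y=0\text{ for all }j\ge k\},\qquad
\nu_k(y)=\rho(y^\intercal H_kw),\qquad \nu_N=0 .
\]
Then $\{0\}=\K_0\subseteq\dots\subseteq\K_N=\K$. The $\nu_k$ are seminorms of the kind identified in \cite{SV26}.

\begin{lemma}[Properties of $\K_k$ and $\nu_k$]\label{lem:dual}
\emph{(a)} The subspace $\{y\in\K_k:\nu_l(y)=0\text{ for all }l\ge k\}$ has codimension at most $n$ in $\K_k$.

\emph{(b)} Let $M_k\in\K_k$ be a martingale for a filtration $(\mathcal F_k)$. Let $w_k$ be $\mathcal F_{k+1}$-measurable, with conditional law given $\mathcal F_k$ in $\MM$. Then $\sum_k\E\ip{M_{k+1}}{H_kw_k}\le\sqrt{V^\star}\,\|M_N\|_2$.

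\emph{(c)} Every martingale $M_k\in\K_k$ satisfies $\sum_k\E\nu_k(M_k)\le\sqrt{V^\star}\,\|M_N\|_2$.
\end{lemma}

\begin{proof}
(a) Since $R\succ0$, each $y\in\K$ equals $\sum_jG_ju_j$ for a unique input sequence. Let $x_k(y)\in\R^n$ be the state reached at time $k$ under this sequence, starting from zero and without disturbances. Suppose that $y\in\K_k$ and $x_k(y)=0$. Then $y'=\sum_{j<k}G_ju_j$ vanishes from time $k$ on, while $y''=\sum_{j\ge k}G_ju_j$ vanishes before time $k$. Hence $0=\ip y{y''}=|y''|^2$, so $y=y'$ and $H_l^\intercal y=0$ for $l\ge k$.

(b) Run the optimal policy against these disturbances. Then $\|z\|_2^2\le V^\star$ by \eqref{eq:J}. Moreover, $\E M_N=0$ and $\E\ip{M_N}{G_ku_k}=\E\ip{G_k^\intercal M_k}{u_k}=0$. The sum in (b) therefore equals $\E\ip{M_N}z$, and the Cauchy--Schwarz inequality applies.

(c) Choose a countable subset of $\MM$ whose means are dense among the means of all members of $\MM$. Using independent randomness, draw $w_k$ from the first law in this subset whose mean $m$ satisfies $\ip{M_k}{H_km}\ge\nu_k(M_k)-\epsilon$. The process $M$ remains a martingale in the enlarged filtration, and $w_k$ is conditionally independent of $M_{k+1}$ given the past. Apply (b) and let $\epsilon\to0$.
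\end{proof}

The optimality conditions for affine policies produce a process with orthogonal increments, which need not be a martingale. The next theorem extends (c) to such processes.

\begin{theorem}[Orthogonal increments and martingales]\label{thm:compare}
Let $\{0\}=\K_0\subseteq\dots\subseteq\K_N$ be finite-dimensional Euclidean spaces, and let $\nu_1,\dots,\nu_N$ be seminorms on $\K_N$ with the property in Lemma~\ref{lem:dual}(a). Suppose that
\begin{equation}\label{eq:hyp}
\sum_k\E\nu_k(M_k)\le\|M_N\|_2\quad\text{for every martingale }M_k\in\K_k .
\end{equation}
Let $\xi_j\in\K_j$ be centered random vectors with $\E\xi_i\xi_j^\intercal=0$ for $i\ne j$, and put $Y_k=\xi_1+\dots+\xi_k$. Then
\[
\sum_k\E\nu_k(Y_k)\le\Lambda_n\|Y_N\|_2,\qquad\Lambda_n=Cn^{1/4}\log(n+1).
\]
\end{theorem}

The proof occupies Section~\ref{sec:compare}. We first deduce the upper bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
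The expected cost of an affine policy is convex in its coefficients and linear in the second-moment matrix of $(1,w_0,\dots,w_{N-1})$. As $\prob$ ranges over $\PP$, these matrices form a bounded convex set, and the minimax theorem applies to its closure. The infimum over policies is a nonnegative concave function of the matrix, so it has the same supremum on the set and on the closure. Therefore
\[
V^{\rm aff}=\sup_{\prob\in\PP}\ \min_{\pi\text{ affine}}\E_\prob|z|^2 .
\]

Fix $\prob$ and a minimizing affine policy. Let $Y$ be the orthogonal projection of $z$ onto $\K$. The vector $z-Y$ is the same for all policies, so $\|z-Y\|_2^2\le V^\star$.

Let $\mathcal L_k\subseteq L^2(\prob)$ be the span of $1$ and the coordinates of $w_0,\dots,w_{k-1}$. Let $Y_k$ be the coordinatewise projection of $Y$ onto $\mathcal L_k$. The normal equations state that the coordinates of $G_j^\intercal z=G_j^\intercal Y$ are orthogonal to $\mathcal L_j$. Hence $Y_k\in\K_k$, with $Y_0=0$ and $Y_N=Y$. The increments $\xi_k=Y_k-Y_{k-1}$ satisfy the assumptions of Theorem~\ref{thm:compare}, and
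\begin{equation}\label{eq:split}
\|Y\|_2^2=\E\ip Yz=\sum_k\E\ip{Y_k}{H_kw_k}+\sum_k\E\ip{\xi_{k+1}}{H_kw_k}.
\end{equation}
Since $Y_k$ depends only on $w_0,\dots,w_{k-1}$, the first sum is at most $\sum_k\E\nu_k(Y_k)$. By Lemma~\ref{lem:dual} and Theorem~\ref{thm:compare}, applied to rescaled seminorms, this is at most $\Lambda_n\sqrt{V^\star}\|Y\|_2$.

For the second sum, let $\Gamma_kw_k$ be the coordinatewise projection of $\xi_{k+1}$ onto the span of the coordinates of $w_k$, where the matrix $\Gamma_k$ has range in $\K_{k+1}$. Replacing $\xi_{k+1}$ by $\Gamma_kw_k$ does not change the sum. Take independent vectors $w_k'$ whose laws are the symmetrized marginal laws of the $w_k$. These laws belong to $\MM$ and have the same second moments as the marginals. The martingale $M_k=\sum_{j<k}\Gamma_jw_j'$ satisfies $\|M_N\|_2\le\|Y\|_2$, and the second sum equals $\sum_k\E\ip{M_{k+1}}{H_kw'_k}$. By Lemma~\ref{lem:dual}(b) it is at most $\sqrt{V^\star}\|Y\|_2$.

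Now \eqref{eq:split} gives $\|Y\|_2\le(1+\Lambda_n)\sqrt{V^\star}$, and so $V^{\rm aff}\le\bigl(1+(1+\Lambda_n)^2\bigr)V^\star$.
\end{proof}

\section{Comparison with martingales}\label{sec:compare}

To prove Theorem~\ref{thm:compare}, we split $Y$ into pieces on dyadic time scales, so that the pieces present at a typical time have total dimension $O(n\log n)$. We then sort them into $O(\sqrt n\log n)$ groups. Within a group the scales are so far apart that the slower pieces carry too little information to predict the faster ones. Each group can therefore be imitated by a martingale.

The hypothesis remains true if $n$ is increased, so we assume that $n$ exceeds a large absolute constant. Put
\[
g=\lceil4\log_2n\rceil,\qquad K=2^g\ge n^4,\qquad D=27gn .
\]
Let $e_j=\E|\xi_j|^2$, and normalize so that $\sum_je_j=1$. We must show that $S=\sum_k\E\nu_k(Y_k)$ is at most $Cgn^{1/4}$. We may assume that $S>0$.

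\subsection{A change of clock}
Place the stages on the interval $[0,3]$ by setting $b_1=0$ and
\[
a_k=b_k+e_k,\qquad b_{k+1}=a_k+e_k+\E\nu_k(Y_k)/S,\qquad O_k=(a_k+e_k,\,b_{k+1}).
\]
The space $\K_k$ becomes available at $b_k$, the increment $\xi_k$ arrives at $a_k$, and $\nu_k$ is evaluated during $O_k$. The set $O=\bigcup_kO_k$ has measure one.

For $\tau\in[0,3]$ let $\K(\tau)=\K_k$, where $k$ is the largest index with $b_k\le\tau$. Let $\Pi(\tau)$ be the orthogonal projection onto $\K(\tau)$, and let $\Delta_i$ be the orthogonal projection onto $\K_i\ominus\K_{i-1}$. For $t\in O_k$ put $Y(t)=Y_k$ and $\nu_t=\nu_k/\operatorname{length}(O_k)$. Then
\begin{equation}\label{eq:flat}
\E\nu_t(Y(t))=S\qquad(t\in O).
\end{equation}
If $M(t)\in\K(t)$ is a continuous-time martingale, then Jensen's inequality and \eqref{eq:hyp}, applied to $M_k=M(b_{k+1}-)$, give
\begin{equation}\label{eq:hypc}
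\int_O\E\nu_t(M(t))\,\dd t\le\|M(3)\|_2 .
\end{equation}

The kernel of $\nu_t$ in $\K(t)$ has codimension at most $n$. By John's theorem there are linear maps $T_t=T_t\Pi(t)$ into $\R^n$, constant on each $O_k$, such that
\begin{equation}\label{eq:john}
|T_ty|\le\nu_t(y)\le\sqrt n\,|T_ty|\qquad(y\in\K(t)).
\end{equation}
Define
\begin{equation}\label{eq:h}
h(t)^2=\E|T_tY(t)|^2+\int_0^t\|T_t\Pi(\tau)\|_F^2\,\dd\tau
=\sum_{a_j<t}\E|T_t\xi_j|^2+\sum_{b_i<t}(t-b_i)\|T_t\Delta_i\|_F^2 .
\end{equation}
Let $\Pi'(\tau)$ project onto the orthogonal complement, within $\K(\tau)$, of the subspace in Lemma~\ref{lem:dual}(a). Then $\rank\Pi'(\tau)\le n$, and $T_t\Pi'(\tau)=T_t\Pi(\tau)$ for $t>\tau$. Consider
\[
M(t)=\sum_{a_j\le t}\xi_j'+\int_0^t\Pi'(\tau)\,\dd\mathsf W(\tau),
\]
where $\xi_j'$ is a centered Gaussian vector with the covariance of $\xi_j$, $\mathsf W$ is a standard Brownian motion, and all these are independent. We have $\|M(3)\|_2^2\le4n$ and $\|T_tM(t)\|_2=h(t)$. Every centered Gaussian vector $X$ satisfies $\E|X|\ge\sqrt{2/\pi}\,\|X\|_2$. Hence \eqref{eq:hypc} gives $\int_Oh\le3\sqrt n$.

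It follows that $O'=\{t\in O:h(t)\le24\sqrt n\}$ has measure at least $7/8$. From now on we set $T_t=0$ for $t\notin O'$, and use \eqref{eq:john} only on $O'$. With this convention, $h^2\le Cn$ everywhere.

\begin{remark}\label{rem:gauss}
Without the Brownian term, the same argument gives $S\le\sqrt n\int_O\|T_tY(t)\|_2\,\dd t\le\sqrt{\pi n/2}$. This yields a price of $O(n)$. The rest of the section halves the exponent.
\end{remark}

\subsection{Distributing the dimension among time scales}
For $\tau\in[0,3]$ consider the Hankel operator
\[
\Hk_\tau:\K(\tau)\to L^2((\tau,\infty);\R^n),\qquad y\mapsto(T_ty)_{t>\tau},
\]
which has rank at most $n$. We call $t-\tau$ the \emph{lag} of $t$, and $\tau-b_i$ the \emph{age} of the range of $\Delta_i$. For $\ell\in2^{\mathbb Z}$, let $\Hk_{\tau,\ell}$ be $\Hk_\tau$ with its output restricted to lags in $[\ell/K,\ell)$.

\begin{lemma}[Ranks of the scales]\label{lem:rank}
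There are orthogonal projections $\Pi_{\tau,\ell}$, with range in the part of $\K(\tau)$ of age in $[\ell/K^2,K\ell)$, such that
\[
\sum_\ell\rank\Pi_{\tau,\ell}\le3gn\quad\text{for all }\tau,\qquad
\int_0^3\sum_\ell\|\Hk_{\tau,\ell}(\Id-\Pi_{\tau,\ell})\|_F^2\,\dd\tau\le\frac{Cgn}K .
\]
\end{lemma}

\begin{proof}
Obtain $\widetilde\Hk_\tau$ from $\Hk_\tau$ by deleting the entries $T_t\Delta_i$ whose ratio of age to lag lies outside $[1/K,K]$. Put $\epsilon(\tau)=\|\Hk_\tau-\widetilde\Hk_\tau\|_F^2$. A given entry is deleted for a set of $\tau\in[b_i,t)$ of measure at most $2(t-b_i)/K$. By \eqref{eq:h}, $\int\epsilon\le Cn/K$.

The restriction $\widetilde\Hk_{\tau,\ell}$ of $\widetilde\Hk_\tau$ to lags in $[\ell/K,\ell)$ involves only ages in $[\ell/K^2,K\ell)$. Let $\log_2\ell$ range over one residue class modulo $3g$. The age windows are then disjoint, and so are the lag windows. The operators $\widetilde\Hk_{\tau,\ell}$ thus form a block-diagonal operator. It lies within distance $\sqrt{\epsilon(\tau)}$ of an operator of rank at most $n$, namely $\Hk_\tau$ restricted to the union of the lag windows.

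By the Eckart--Young theorem, the squares of all but the $n$ largest singular values of the block-diagonal operator sum to at most $\epsilon(\tau)$. Compute its singular value decomposition block by block, and keep the nonzero singular values among the $n$ largest. Let $\Pi_{\tau,\ell}$ project onto the span of the retained right singular vectors of block $\ell$. Within the residue class, the ranks sum to at most $n$, and
\[
\sum_\ell\|\Hk_{\tau,\ell}(\Id-\Pi_{\tau,\ell})\|_F^2\le4\epsilon(\tau).
\]
Now sum over the $3g$ classes. Breaking ties by a fixed rule makes the ranks and the residual norms measurable in $\tau$.
\end{proof}

\subsection{A dyadic approximation}
Let $U$ be uniform on $[0,4)$, and bisect $[-U,8-U)$ repeatedly into half-open intervals. An interval $I$ of this grid has midpoint $\tau_I$, and its left and right halves $I^-$ and $I^+$ have length $\ell_I$. For every $\ell$ and every Borel $f\ge0$ that vanishes outside $[0,3]$,
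\begin{equation}\label{eq:shift}
\E_U\sum_{I:\,\ell_I=\ell}\ell\,f(\tau_I)\le\int f .
\end{equation}
Put $\zeta_I=\sum_{a_j\in I^-}\xi_j$. Each pair $a_j<t$ is separated by the halves of exactly one interval, so
\[
Y(t)=\sum_{I:\,t\in I^+}\zeta_I\qquad(t\in O).
\]
The terms of this sum involve disjoint sets of increments and are therefore orthogonal.

Call $I$ \emph{relevant} if $\zeta_I\ne0$ and $I^+$ meets $O$. In that case the disjoint intervals $[a_j,a_j+e_j)$ with $a_j\in I^-$ all lie in $I$. Hence there are finitely many relevant intervals, and they satisfy
\begin{equation}\label{eq:zeta}
\E|\zeta_I|^2\le2\ell_I .
\end{equation}
Set $\Pi_I=\Pi_{\tau_I,\ell_I}$ if $I$ is relevant and $\Pi_I=0$ otherwise. Define
\[
\eta_I=\Pi_I\zeta_I,\qquad m_I=\rank\Pi_I,\qquad\T=\{I:m_I>0\},\qquad\T(t)=\{I\in\T:t\in I^+\}.
\]

\begin{lemma}[Dyadic approximation]\label{lem:tree}
For some value of $U$,
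\begin{equation}\label{eq:budget}
\sum_I\ell_Im_I\le D,\qquad\sum_I\E|\eta_I|^2\le5g,
\end{equation}
and there is a set $O''\subseteq O'$ of measure at least $1/2$ on which
\begin{equation}\label{eq:good}
\sum_{I\in\T(t)}m_I\le8D,\qquad
\sum_{I\in\T(t)}\E|T_t\eta_I|^2\le Cn,\qquad
S\le1+\E\nu_t\Bigl(\sum_{I\in\T(t)}\eta_I\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
(\emph{Choice of $U$}) Say that $t\in I^+$ is \emph{close} to $I$ if $t-\tau_I<\ell_I/K$. Define
\[
\mathcal E(t)=\sum_{I:\,t\in I^+,\text{ not close}}\E|T_t(\zeta_I-\eta_I)|^2+\sum_{I:\,t\in I^+,\text{ close}}\E|T_t\zeta_I|^2 .
\]
By \eqref{eq:zeta}, the integral of the first sum is at most $\sum2\ell_I\|\Hk_{\tau_I,\ell_I}(\Id-\Pi_I)\|_F^2$, summed over relevant $I$. By \eqref{eq:shift} and Lemma~\ref{lem:rank}, its mean over $U$ is at most $Cgn/K$.

For the second sum, fix $a_j<t$ and put $d=t-a_j$. The interval separating these points has $\ell_I>d/2$ and $t-\tau_I<d$. By \eqref{eq:shift}, the probability that $t$ is close to it is at most
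\[
\sum_{\ell>d/2}\frac{\min\{d,\ell/K\}}\ell\le\frac{g+3}K .
\]
Multiply by $\E|T_t\xi_j|^2$, sum over $j$, integrate over $t$ and use \eqref{eq:h}. Altogether, $\E_U\int\mathcal E\le Cgn/K$.

Lemma~\ref{lem:rank} and \eqref{eq:shift} also give $\E_U\sum_I\ell_Im_I\le9gn$. By Markov's inequality we can fix $U$ so that $\sum_I\ell_Im_I\le D$ and $\int\mathcal E\le Cgn/K$.

(\emph{Energy}) By orthogonality, $\E|\eta_I|^2=\sum_{a_j\in I^-}\E|\Pi_I\xi_j|^2$. Split $\xi_j=\sum_{i\le j}\Delta_i\xi_j$ into an old part, where $a_j-b_i\ge\ell_I/K$, and a young part.

The projection $\Pi_I$ annihilates the components with $a_j-b_i\ge K\ell_I$, because $\tau_I>a_j$. A fixed pair $(i,j)$ therefore contributes to the old part for at most $2g$ intervals $I$. The squared norms of the projected old parts have total mean at most $2g$.

The projected young part of $\xi_j$ has second moment at most $e_j\sum_i\tr(\Pi_I\Delta_i)$, where the sum is over $i\le j$ with $a_j<b_i+\ell_I/K$. For fixed $i$, the corresponding numbers $e_j$ sum to at most $\ell_I/K$, since the intervals $[b_j,a_j)$ are disjoint. The young parts thus contribute at most $m_I\ell_I/K$ for each $I$. Consequently,
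\[
\sum_I\E|\eta_I|^2\le4g+2D/K\le5g .
\]

(\emph{The set $O''$}) Remove three sets from $O'$:
\begin{itemize}
\item the points with $\sum_{I\in\T(t)}m_I>8D$, of measure at most $1/8$;
\item the points close to some $I\in\T$, of measure at most $D/K$;
\item the points with $\mathcal E(t)>1/n$, of measure at most $Cgn^2/K$.
\end{itemize}
For large $n$, the remaining set $O''$ has measure at least $1/2$. If $t\in O''$ is close to $I$, then $\eta_I=0$. Hence, by orthogonality,
\[
\E\Bigl|T_t\Bigl(Y(t)-\sum_{I\in\T(t)}\eta_I\Bigr)\Bigr|^2=\mathcal E(t)\le\frac1n .
\]
The second inequality in \eqref{eq:good} now follows from $h^2\le Cn$ and orthogonality. The third follows from \eqref{eq:flat} and \eqref{eq:john}.
\end{proof}

\subsection{Construction of the martingales}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
(\emph{Quantization}) Diagonalize the covariance of $\eta_I$ to write $\eta_I=V_I\varphi_I$. Here $V_I$ is deterministic, with orthogonal columns in $\K(\tau_I)$. The vector $\varphi_I$ has at most $m_I$ coordinates, which are orthonormal linear combinations of the coordinates of $\eta_I$. In particular, the coordinates of all $\varphi_I$ with a given value of $\ell_I$ form a centered orthonormal system. Also, $\|T_tV_I\|_F^2=\E|T_t\eta_I|^2$.

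Obtain $\hat\varphi_I$ by setting each coordinate of modulus greater than $K$ to zero, and rounding the others toward zero to multiples of $1/K$. Each coordinate takes at most $K^3$ values, and
\begin{equation}\label{eq:quant}
|V_I\hat\varphi_I|\le|\eta_I|,\qquad\E|\varphi_I-\hat\varphi_I|\le2m_I/K .
\end{equation}

(\emph{Coloring}) For $I',I\in\T$, call $I'$ a \emph{predecessor} of $I$ if $I\subseteq I'^+$. This relation is transitive and implies $\tau_{I'}<\tau_I$. The predecessors of an interval form a chain. Each $\T(t)$ is a chain and contains the predecessors of its members.

Let $r=\lceil\sqrt n\rceil$, and define the \emph{type} of $I$ as $\log_2\ell_I$ modulo $4gr$. Proceeding from long intervals to short ones, give each $I\in\T$ a color and a set $\G(I)$ of \emph{guides}. Let $I^\circ$ be the shortest predecessor of $I$ of the same type, if there is one.
\begin{itemize}
\item If $I^\circ$ exists and the ranks $m_{I'}$ of the members of $\G(I^\circ)\cup\{I^\circ\}$ sum to at most $r$, put $\G(I)=\G(I^\circ)\cup\{I^\circ\}$ and give $I$ the color of $I^\circ$.
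\item Otherwise put $\G(I)=\emptyset$, and color $I$ with the least positive integer not used by its predecessors.
\end{itemize}
By induction, $\G(I)$ is exactly the set of predecessors of $I$ that have its color. Along $\T(t)$, the intervals of each type are divided into consecutive runs of one color, and every run except the last has total rank greater than $r$. By \eqref{eq:good}, for $t\in O''$ the colors occurring in $\T(t)$ are at most
\begin{equation}\label{eq:chi}
\chi=4gr+8D/r\le Cg\sqrt n .
\end{equation}

(\emph{Guides predict poorly}) Let $\mathcal A_I$ be the $\sigma$-algebra generated by $\hat\varphi_{I'}$, $I'\in\G(I)$, and put $\beta_I=\|\E[\varphi_I\mid\mathcal A_I]\|_2$. If $I$ has no guides, then $\beta_I=0$.

Consider the intervals with guides that share a given $I^\circ$ and have $\ell_I=K^{-4rp}\ell_{I^\circ}$ for a given integer $p\ge1$. They have the same $\sigma$-algebra $\mathcal A_I$, which has at most $K^{3r}$ atoms. Conditional expectation on it is an orthogonal projection of rank at most $K^{3r}$. By orthonormality, their values $\beta_I^2$ sum to at most $K^{3r}$. Therefore
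\begin{equation}\label{eq:bias}
\sum_{I\in\T}\ell_I\beta_I^2\le\sum_{I^\circ\in\T}\ell_{I^\circ}\sum_{p\ge1}K^{3r-4rp}\le2D/K .
\end{equation}
Put $\delta_I=V_I\bigl(\hat\varphi_I-\E[\hat\varphi_I\mid\mathcal A_I]\bigr)$. For $t\in O''$ and $I\in\T(t)$, \eqref{eq:john} and \eqref{eq:quant} give
\[
\E\nu_t(\eta_I-\delta_I)\le\sqrt n\,\|T_tV_I\|_F\,(4m_I/K+\beta_I).
\]
Using \eqref{eq:budget}, \eqref{eq:good}, \eqref{eq:bias} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:err}
\int_{O''}\sum_{I\in\T(t)}\E\nu_t(\eta_I-\delta_I)\,\dd t\le Cn\bigl(D/K+\sqrt{D/K}\bigr)\le1 .
\end{equation}

(\emph{Resampling}) Generate new vectors $\hat\varphi_I'$ in increasing order of $\tau_I$. Using a fresh independent seed, draw $\hat\varphi_I'$ from the conditional law of $\hat\varphi_I$ given $\mathcal A_I$, evaluated at the values already generated for the guides of $I$. Let $\delta_I'$ be the same function of the new vectors as $\delta_I$ is of the old ones.

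By induction, the new and old vectors indexed by $\G(I)\cup\{I\}$ have the same joint law. Also, $\delta_I'$ has conditional mean zero given all seeds other than its own. Hence, for each color $c$,
\[
M^c(t)=\sum_{I\text{ of color }c,\ \tau_I\le t}\delta_I'
\]
is a martingale with $M^c(t)\in\K(t)$. By \eqref{eq:quant} and \eqref{eq:budget}, $\sum_c\|M^c(3)\|_2^2\le5g$.

Let $\T^c(t)$ be the set of members of $\T(t)$ of color $c$. If it is nonempty, it equals $\G(I)\cup\{I\}$ for its shortest member $I$. The conditional mean of $M^c(t)$ given the seeds of $\T^c(t)$ is therefore $\sum_{I\in\T^c(t)}\delta_I'$, and this sum has the law of $\sum_{I\in\T^c(t)}\delta_I$. By Jensen's inequality,
\[
\E\nu_t\Bigl(\sum_{I\in\T^c(t)}\delta_I\Bigr)\le\E\nu_t(M^c(t)).
\]
We may assume that $S\ge1$. Integrate the last inequality of \eqref{eq:good} over $O''$, and apply \eqref{eq:err}, \eqref{eq:hypc} and \eqref{eq:chi}. This gives
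\[
\frac{S-1}2\le1+\sum_{c\le\chi}\|M^c(3)\|_2\le1+\sqrt{5g\chi}\le Cgn^{1/4},
\]
as required.
\end{proof}

\section{Systems that attain the square-root rate}\label{sec:lower}

We now prove Theorem~\ref{thm:main}(ii). The notation of this section is independent of that of Section~\ref{sec:compare}.

\subsection{The system and the disturbance}
Let $n=2q$, and let $L$ be the largest integer with $C_0L^2\log^4L\le q$, where $C_0$ is a large absolute constant. Then $L$ is of order $\sqrt n/\log^2n$. Put
\[
t_s=L^{2s+3}\quad(s=1,\dots,L),\qquad N=L^5t_L,\qquad\Omega=\{1,\dots,N^7\},\qquad D=N^8 .
\]
We have $\log D\le CL\log L$, so $N\le(2D)^2\le e^{\sqrt n}$ for large $n$.

Each coordinate $i$ of $\mathbb C^q$ will have a \emph{level} $s(i)\in\{1,\dots,L\}$ and a frequency $\theta_i$. Put $a_i=1-1/t_{s(i)}$. Let $v=(v_{k,i})_{0\le k<N,\,i\le q}$ consist of $q$ independent stationary symmetric Markov chains on $\{\pm1\}$, with $\E[v_{k+1,i}\mid v_{k,i}]=a_iv_{k,i}$. Given sample paths $v(\omega)$, $\omega\in\Omega$, define $D$ unit vectors, called \emph{codewords}, by
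\[
c_{k,\omega}=q^{-1/2}\bigl(e^{\mathrm ik\theta_i}v_{k,i}(\omega)\bigr)_{i\le q}.
\]
Write $\|y\|_*=\max_{k,\omega}|\ip y{c_{k,\omega}}|$, so that $\|y\|_*\le|y|$.

\begin{lemma}[Choice of codewords]\label{lem:code}
For large $n$, the levels, frequencies and sample paths can be chosen so that:

\emph{(a)} each level has at most $2q/L$ coordinates;

\emph{(b)} for every $y\in\mathbb C^q$, fewer than $L$ codewords $c$ satisfy $|\ip yc|>2|y|/\sqrt L$;

\emph{(c)} $|\Omega|^{-1}\sum_\omega|f(v(\omega))|^2\ge\frac12\E|f(v)|^2$ for every affine map $f$.
\end{lemma}

The proof is given in the Appendix. The control problem is
\[
x_{k+1}=Ax_k+u_k+w_k,\qquad A=\diag(e^{\mathrm i\theta_i}/a_i),\qquad x_0=0,\qquad Z=\sum_k|u_k|^2+|x_N|^2 .
\]
We write $F=(A^*)^{-1}=\diag(a_ie^{\mathrm i\theta_i})$.

Let $w^\circ$ equal each of the $2D$ vectors $\pm c_{k,\omega}$ with probability $(2D)^{-2}$, and equal zero otherwise. The disturbance is $w=w^\circ+w'$, where $w'$ is independent of $w^\circ$ and uniform on the ball of radius $L^{-3}$. It satisfies Assumption~\ref{ass}, and $|w|\le2$. Define
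\[
\vartheta=\frac{c_\alpha}{2\log(2D)},\quad\bar\vartheta=\frac{c_\alpha+\log2}{\log(2D)}\quad\text{for }\EVaR_\alpha,\qquad
\vartheta=\bar\vartheta=1\quad\text{for }\AVaR_\alpha .
\]
For large $n$ we have $\vartheta\le1$ and $\bar\vartheta\ge L^{-2}$.

We need two facts about $\rho$. First, for each codeword $c$, the law of $c+w'$ has density at most $(2D)^2$ with respect to $\mu_0$. Hence
\begin{equation}\label{eq:muc}
\mu_c=(1-\vartheta)\mu_0+\vartheta\operatorname{Law}(c+w')
\end{equation}
belongs to $\MM$, and its mean is $\vartheta c$. For $\AVaR_\alpha$ this uses $1-\alpha\le e^{-\sqrt n}$. For $\EVaR_\alpha$ it follows from convexity of the Kullback--Leibler divergence.

Second, $\rho(1_{\{w^\circ\ne0\}})\le\bar\vartheta$. For $\EVaR_\alpha$, take $t=\log(2D)$ in \eqref{eq:evar}. Therefore
\begin{equation}\label{eq:semi}
\rho(\ip yw)\le\bar\vartheta\|y\|_*+L^{-3}|y| .
\end{equation}

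\subsection{The cost of affine feedback}

\begin{lemma}\label{lem:aff}
$V^{\rm aff}\ge\vartheta^2N/4$.
\end{lemma}

\begin{proof}
Fix an affine policy. First drive the system with the disturbances $\vartheta\tilde c_k$, where $\tilde c_k=q^{-1/2}(e^{\mathrm ik\theta_i}v_{k,i})_i$ is formed from the Markov chains. We have $|\tilde c_k|=1$ and $\E[\tilde c_{k+1}\mid\tilde c_0,\dots,\tilde c_k]=F\tilde c_k$. Since $x_N=\sum_kA^{N-1-k}(u_k+\vartheta\tilde c_k)$,
\[
\E\ip{\tilde c_{N-1}}{x_N}-\sum_k\E\ip{\tilde c_k}{u_k}=\vartheta N .
\]
By the Cauchy--Schwarz inequality, $\E Z\ge\vartheta^2N^2/(N+1)\ge\vartheta^2N/2$. The cost is the squared norm of an affine function of $v$. By Lemma~\ref{lem:code}(c), its average over the sequences $(\vartheta c_{k,\omega})_k$, $\omega\in\Omega$, is at least $\vartheta^2N/4$.

Now let the adversary draw $\omega$ uniformly, and then draw the $w_k$ independently from the laws $\mu_{c_{k,\omega}}$ in \eqref{eq:muc}. This defines a member of $\PP$. The cost of an affine policy is convex in the disturbances, so Jensen's inequality, applied conditionally on $\omega$, completes the proof.
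\end{proof}

\subsection{The cost of nonlinear feedback}
A martingale that reveals the levels one at a time cannot align itself with any codeword.

\begin{lemma}\label{lem:list}
Let $d_1,\dots,d_L$ be martingale differences in $\mathbb C^q$, each supported on a different level. Then $y=\sum_sd_s$ satisfies
\[
\E\|y\|_*\le C\sqrt{(\log L)/L}\;\|y\|_2 .
\]
\end{lemma}

\begin{proof}
Put $y_s=d_1+\dots+d_s$. The supports are disjoint, so $|y_s|\le|y|$ and $|d_s|\le|y|$. By Lemma~\ref{lem:code}(a), $|\ip{d_s}c|\le\sqrt{2/L}\,|d_s|$ for every codeword $c$.

At step $s$, list in a fixed order the codewords with $|\ip{y_s}c|>2|y_s|/\sqrt L$. By Lemma~\ref{lem:code}(b), the list can be padded with zero vectors to the form $c(s,1),\dots,c(s,L)$. Define $X\in\R^{L\times L}$ by
\[
X_{s,j}=\sum_{s'>s}\ip{d_{s'}}{c(s,j)} .
\]
A codeword that is never listed has $|\ip yc|\le2|y|/\sqrt L$. One that is first listed at step $s$ has $|\ip{y_s}c|\le4|y|/\sqrt L$. Hence $\|y\|_*\le4|y|/\sqrt L+|X|_\infty$, where $|\cdot|_p$ is the entrywise $\ell_p$ norm.

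The array $X$ is a sum of martingale differences $X^{(s')}$ with $|X^{(s')}|_\infty\le\sqrt{2/L}\,|d_{s'}|$. For $p\ge2$, the $2$-smoothness of $\ell_p$ gives $\E|X|_p^2\le(p-1)\sum_{s'}\E|X^{(s')}|_p^2$ \cite{Pin94}. Take $p=2\log L$, for which $|\cdot|_\infty\le|\cdot|_p\le e|\cdot|_\infty$ on $\R^{L\times L}$.
\end{proof}

\begin{lemma}\label{lem:opt}
$V^\star\le C\bar\vartheta^2N(\log L)/L$.
\end{lemma}

\begin{proof}
(\emph{Reduction to a fixed law}) For $\prob\in\PP$, let $W(\prob)$ be the least expected cost over all adapted inputs. Write $\mathcal F_k=\sigma(w_0,\dots,w_{k-1})$. Backward induction shows that the minimizing $u_k$ is linear in $x_k$ and the predictions $\E_\prob[w_j\mid\mathcal F_k]$, $j\ge k$, with coefficients that do not depend on $\prob$. Since $|w|\le2$, these inputs are bounded by a constant that does not depend on $\prob$.

The policies obeying this bound form a weakly compact convex subset of $L^2(\mu_0^{\otimes N})$. Each $\prob\in\PP$ is absolutely continuous with respect to $\mu_0^{\otimes N}$. On this subset, $\E_\prob Z$ is therefore norm continuous as well as convex, and hence weakly lower semicontinuous. The minimax theorem gives $V^\star\le\sup_\prob W(\prob)$. Fix $\prob$ and its optimal input, and write $W=W(\prob)$.

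(\emph{Optimality conditions}) Put
\[
p_k=(A^*)^{N-1-k}\E[x_N\mid\mathcal F_{k+1}],\qquad y_k=\E[p_k\mid\mathcal F_k],\qquad\xi_k=p_k-y_k .
\]
The optimality condition is $u_k=-y_k$. Moreover, $y_{k+1}=Fp_k$ and $p_{N-1}=x_N$. It follows that $\sum_k\E|y_k|^2\le W$ and $\sum_k\E|p_k|^2\le4W$. Since $\E|x_N|^2=\sum_k\E\ip{p_k}{u_k+w_k}$,
\begin{equation}\label{eq:W}
W=\sum_k\E\ip{p_k}{w_k},\qquad y_k=F^ky_0+\sum_{j<k}F^{k-j}\xi_j .
\end{equation}
Let $N'=N-t_L$, and let a superscript $s$ denote restriction to level $s$. The terms in the expansion of $y_k$ are orthogonal, and $(1-1/t_s)^{2t_s}\ge1/16$. Summing $\E|y_k|^2$ over $k$ gives
\begin{equation}\label{eq:energy}
\sum_st_s\Bigl(|y_0^s|^2+\sum_{j<N'}\E|\xi_j^s|^2\Bigr)\le16W .
\end{equation}
In the sum for $W$, the terms with $k\ge N'$ contribute at most $4\sqrt{t_LW}$. By \eqref{eq:energy}, $\sum_{k<N'}\E\ip{\xi_k}{w_k}\le8\sqrt{NW/t_1}$. Applying \eqref{eq:semi} to the remaining terms $\E\ip{y_k}{w_k}$, we obtain
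\begin{equation}\label{eq:W2}
W\le\bar\vartheta\sum_{k<N'}\E\|y_k\|_*+CL^{-5/2}\sqrt{NW}.
\end{equation}

(\emph{Separation of scales}) For $k<N'$ write $y_k=\sum_sd_k^s+F^ky_0+\varepsilon_k$, where
\[
d_k^s=\sum_{j\ge0:\ t_s/L\le k-j<Lt_s}F^{k-j}\xi_j^s .
\]
The windows $[t_s/L,Lt_s)$ are disjoint. For fixed $k$, the vectors $d_k^L,\dots,d_k^1$ are therefore martingale differences, and $\|\sum_sd_k^s\|_2\le\|y_k\|_2$. By Lemma~\ref{lem:list},
\[
\sum_{k<N'}\E\Bigl\|\sum_sd_k^s\Bigr\|_*\le C\sqrt{NW(\log L)/L}.
\]
The sum of $(1-1/t_s)^{2h}$ over the lags $h\ge1$ outside the $s$th window is at most $t_s/L+t_se^{-2L}$. Hence \eqref{eq:energy} gives $\sum_{k<N'}\E|\varepsilon_k|^2\le32W/L$, and so $\sum_{k<N'}\E|\varepsilon_k|\le C\sqrt{NW/L}$. It also gives
\[
\sum_k|F^ky_0|\le\sum_st_s|y_0^s|\le C\sqrt{t_LW}.
\]
Insert these three bounds into \eqref{eq:W2} and use $\bar\vartheta\ge L^{-2}$. The result is $W\le C\bar\vartheta\sqrt{NW(\log L)/L}$, which proves the lemma.
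\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Lemmas~\ref{lem:aff} and~\ref{lem:opt} give $V^{\rm aff}>0$ and
\[
V^{\rm aff}\ge\frac1C\Bigl(\frac\vartheta{\bar\vartheta}\Bigr)^2\frac L{\log L}\,V^\star .
\]
The ratio $\vartheta/\bar\vartheta$ equals $c_\alpha/(2c_\alpha+2\log2)$ for $\EVaR_\alpha$ and equals $1$ for $\AVaR_\alpha$. Finally, $L/\log L$ is of order $\sqrt n/\log^3n$.
\end{proof}

\section{Conclusions and future work}
In nested risk-averse LQ control with symmetric disturbances, the worst-case price of affine feedback with memory is $n^{1/2+o(1)}$. Affine feedback thus keeps a guarantee that depends only on the number of states. At the same time, there are systems on which no tuning of a linear controller can replace the nonlinear correction induced by the residual of \cite{SV26}.

Several questions remain open. Our two bounds differ by a factor of $\log^5n$. The upper bound proves that a good affine controller exists, but it gives no efficient algorithm for finding one, and it does not cover memoryless gains. The lower bound uses very long horizons and a specially constructed disturbance, so it does not predict a large gap for Gaussian noise. It would also be useful to know how much of the gap is recovered by the seminorm and supporting-hyperplane controllers of \cite{SV26}.

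\appendix
We use the restricted isometry theorem for bounded orthonormal systems \cite{RV08}, \cite[Sec.~12.5]{FR13}, in the following form. Let $\psi_1,\dots,\psi_D$ be orthonormal complex functions on a probability space, bounded in modulus by $1$. Evaluate them at $q$ independent points, and divide the resulting $q\times D$ matrix by $\sqrt q$. If $2\le L\le D$ and
\begin{equation}\label{eq:rip}
q/\log q\ge CL\log^2L\,\log D,
\end{equation}
then, with probability at least $3/4$, every submatrix with $L$ columns has operator norm at most $\sqrt2$.

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Independently for each coordinate $i$, draw $s(i)$ uniformly from $\{1,\dots,L\}$, draw $\theta_i$ uniformly from $[0,2\pi)$, and draw $|\Omega|$ independent paths of the Markov chain with parameter $a_i$.

(a) By Chebyshev's inequality and a union bound, this property fails with probability at most $L^2/q$, which tends to zero.

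(b) The functions $\psi_{k,\omega}=e^{\mathrm ik\theta_i}v_{k,i}(\omega)$ of the data of one coordinate have modulus one. They are orthonormal: averaging over $\theta_i$ separates different $k$, and averaging over the paths separates different $\omega$. The codewords are the columns of the normalized sample matrix. Since $\log D\le CL\log L$, condition \eqref{eq:rip} holds when $C_0$ and $n$ are large. With probability at least $3/4$, any $L$ codewords then satisfy $\sum_c|\ip yc|^2\le2|y|^2$ for every $y$. This implies (b).

(c) Condition on the levels. Let $\Sigma$ be the second-moment matrix of the vector $(1,v)$, and let $\widehat\Sigma$ be its empirical version over $\Omega$. The matrix $\Sigma$ is block diagonal, with a block $1$ and blocks $(a_i^{|k-k'|})_{k,k'}$. Its least eigenvalue is at least $\min_i(1-a_i)/(1+a_i)\ge1/N$. The vector $(1,v)$ has at most $N^2$ entries, all equal to $\pm1$. Hence
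\[
\E\|\widehat\Sigma-\Sigma\|_F^2\le N^4/|\Omega|=N^{-3}.
\]
With probability at least $1-4/N$ we have $\|\widehat\Sigma-\Sigma\|_F\le1/(2N)$. Then $\widehat\Sigma\succeq\Sigma/2$, which is (c).

For large $n$, the three properties hold together with positive probability.
\end{proof}

\end{document}
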